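# Kernel screening among independent noise covariates in the varying coefficient Cox model: the exact threshold and the shape of false positives

Claude

*Autonomous unpublished manuscript*

Qu and Sun screen covariates in the varying coefficient Cox model by maximizing an average of kernel partial likelihoods under a group sparsity constraint. We find the exact limit of this method when the retained model has fixed size, censoring is independent of the covariates, and a fixed block of covariates with linear conditional means is hidden among independent noise covariates. For effects $n^{-\kappa}b(v)$ and bandwidth $h\asymp n^{-\gamma}$ with $0<2\kappa<1-\gamma$, sure screening stops at $\log p=c^*n^{1-2\kappa}$. The constant $c^*$ is explicit and has the maximum of the exposure density in its denominator. For i.i.d. covariates independent of the exposure, a reweighted criterion attains the best constant possible for any method. We also show that the fitted curves of false positives undergo a phase transition. Suppose that the noise is Gaussian, the exposure density has a unique nondegenerate interior maximum, $h=n^{-1/5}$ and $\log p\le n^{2/5-\epsilon}$. Once $\log p$ passes an explicit multiple of $n^{1/5}\log n$, the curve of every selected noise covariate aligns with one deterministic bell curve centered at the mode, and we compute the limiting angle.

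**AMS 2000 subject classifications:** 62N01, 62G08, 60F10.

**Keywords and phrases:** Condensation, Cox model, Kernel smoothing, Lower bound, Non-marginal screening, Varying coefficient.

## 1. INTRODUCTION

The effect of a gene on survival may change with an exposure such as age. A standard description of this situation is the varying coefficient Cox model

$$\lambda(t\mid Z,V)=\lambda_0(t)\exp\{\beta^*(V)^TZ\},\tag{1}$$

in which $Z\in R^p$ is the covariate vector, $V$ is the exposure, and $\lambda_0$ and $\beta^*$ are unknown. For fixed $p$, it can be fitted by local partial likelihood [5]. When $p$ far exceeds the sample size $n$, one first looks for a short list of covariates that contains all the active ones with probability tending to one. This is the sure screening property of [6].

Marginal screening methods for nonparametric and varying coefficient models were developed in [3, 7, 12]. [18] proposed joint screening by a sparsity-constrained likelihood, which [19] extended to the Cox model and [20] to model (1), using splines. Qu and Sun [15] gave a kernel version, called KNOVAS. Suppose that the active coefficients have size $n^{-\kappa}$, the bandwidth is $h\asymp n^{-\gamma}$, and the covariate tails decay like $\exp(-x^\alpha)$. Even for a list of fixed size, their Theorem 3.1 requires

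$$\log p=o\big(n^{(1-2\gamma-2\kappa)\alpha/(\alpha+2)}\big).\tag{2}$$

These screening results give sufficient conditions. Estimation rates are known for sparse varying coefficient models [9, 11], and sharp selection thresholds are known for the Gaussian sequence model [1]. To our knowledge, no exact threshold has been found for screening by kernel likelihood.

In this article, we determine how far (2) can be improved when the list has fixed size, censoring is independent of the covariates, and all but a fixed number of covariates are independent noise. The simplest case has i.i.d. standardized covariates independent of $V$. Let $\beta_j^*=n^{-\kappa}b_j$ with $0<2\kappa<1-\gamma$, and let $\log p\sim cn^{1-2\kappa}$. Then the probability that KNOVAS retains all active covariates tends to one for $c<c^*$ and to zero for $c>c^*$, where

$$c^*=\frac{\pi_0}{2\max f}\ \min_{j\ \mathrm{active}}\int b_j^2f^2.\tag{3}$$

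Here $f$ is the density of $V$, and $\pi_0$ is the limiting probability of observing a failure. The kernel, the bandwidth and the tail index do not appear.

The factor $\max f$ arises because a noise covariate gains most by fitting the data near the mode of $f$. Our second result describes this fit for Gaussian noise, a nondegenerate mode and a narrower range of $p$. Below a critical value of $\log p$, of order $h^{-1}\log(1/h)$, the fitted curves of the selected noise covariates are asymptotically orthogonal to a certain bell curve of width $\sqrt h$. Above it, a positive fraction of each curve lies along that bell curve, and the fraction tends to one far above it. Thus selection alone can give independent noise covariates the same smooth nonlinear effect, up to sign.

This transition is a form of Bose–Einstein condensation. [13] showed that a Gaussian field with a very large $L^2$ norm concentrates on its leading eigenspace, and [14] studied the associated transition in the thermodynamic limit. The logarithmic critical scale is known for the ideal Bose gas in a one-dimensional harmonic trap [4, 10]. Our contribution is to show that kernel screening produces such a trap, and to prove the transition for the constrained Cox estimator itself.

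Section 2 defines the method and gives a finite-sample bound for its criterion. Section 3 establishes the threshold, and Section 4 describes the false positives. Section 5 concludes. All proofs are in the Appendix.

## 2. KERNEL NON-MARGINAL SCREENING

### 2.1 Screening method

Let $T$ be the failure time and $C\le\tau$ the censoring time, where $\tau$ is the end of follow-up. We observe $n$ independent copies of $(X,\Delta,Z,V)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Write $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. For a kernel $K$, put $K_h=K(\cdot/h)/h$ and $K_{ia}=K_h(V_i-V_a)/n$. The average of numbers $x_1,\ldots,x_n$ over the local risk set at $V_a$ is

$$\mathbb E_{a,t}x=\sum_iK_{ia}Y_i(t)x_i\Big/\sum_iK_{ia}Y_i(t),$$

and $\mathrm{Var}_{a,t}$ is the corresponding variance. The local log partial likelihood of a predictor $x$, relative to the zero predictor, is

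$$\ell_a[x]=\sum_iK_{ia}\int_0^\tau\{x_i-\log\mathbb E_{a,t}e^x\}\,dN_i(t).$$

Let $w_a\ge0$ be weights that depend only on $V_1,\ldots,V_n$. For an array $\eta=(\eta_{ia})$ and a set $M\subseteq\{1,\ldots,p\}$, define

$$G[\eta]=\sum_{a=1}^nw_a\ell_a[\eta_{\cdot a}],\qquad G(M)=\sup G[(\beta_a^TZ_i)],$$

where the supremum is over $\beta_1,\ldots,\beta_n\in R^p$ supported on $M$. Let $\hat M$ maximize $G(M)$ subject to $|M|\le k$. When the supremum for $\hat M$ is attained, denote the maximizers by $\hat\beta(V_a)$. The choice $w_a\equiv1$ is the KNOVAS estimator defined in equation (3) of [15].

### 2.2 A finite-sample bound

The criterion is not a log likelihood, because the windows overlap and have different risk sets. Nevertheless, it has an exponential tail bound with an explicit scale,

$$F_n=\max_i\sum_aw_aK_{ia}.$$

**Theorem 2.1.** *Suppose that $T$ and $C$ are independent given $(Z,V)$, and that the hazard of $T$ is $\lambda_0(t)e^{\eta(Z,V)}$ for some real function $\eta$. Put $\eta_{ia}=\eta(Z_i,V_i)$. If $K$ is nonnegative and bounded, $n\ge21$ and $k\ge1$, then for each fixed $M$ with $|M|\le k$ and each $x>0$,*

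$$P\Big\{G(M)>G[\eta]+F_nx+6k\|K\|_\infty\max_aw_a\,\frac{\log n}{h}\Big\}\le e^{-x}.$$

No moment, smoothness or eigenvalue condition is needed. The theorem is a finite-sample relative of the nonparametric Wilks phenomenon of [8]. Its proof combines a partial likelihood ratio supermartingale, as in [17], with exponentially weighted forecasting [2] inside each window. Theorem 3.1 below implies that $F_n$ cannot be replaced by a smaller constant multiple of itself.

## 3. SURE SCREENING THRESHOLD

Write $L=\log p$. For a fixed $q\ge0$, let $\mathcal S=\{1,\ldots,q\}$ and $\mathcal N=\{q+1,\ldots,p\}$. We use the following conditions, in which only $p$, $h$ and $\delta$ vary with $n$, and $\epsilon_0>0$ is a constant.

(C1) $K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $h\asymp n^{-\gamma}$ with $0<\gamma<1$. The density $f$ of $V$ is positive and twice continuously differentiable on its support $[0,1]$. For a positive continuous function $w$, $\max_a|w_a-w(V_a)|\to0$ in probability.

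(C2) $C$ is independent of $(T,Z,V)$, and $P(C=\tau)>0$. The cumulative baseline hazard satisfies $0<\Lambda_0(\tau)<\infty$. We write $\pi_0$ for the value of $P(\Delta=1)$ when $\beta^*=0$.

(C3) Given $V=v$, the block $Z_{\mathcal S}$ has mean zero and a positive definite covariance matrix $\Sigma(v)$, continuous in $v$. For every $S\subseteq\mathcal S$, $E(Z_{\mathcal S}\mid Z_S,V)$ is linear in $Z_S$. The noise covariates $Z_j$, $j\in\mathcal N$, are i.i.d. with mean zero and variance one, and are independent of $(V,Z_{\mathcal S})$. For some $m_0,m_1,\alpha>0$ and all $j$ and $x>0$, $P(|Z_j|>x\mid V)\le m_1\exp(-m_0x^\alpha)$.

(C4) $\beta^*=\delta b$, where $b$ is continuous, $b_j=0$ for $j\in\mathcal N$, and $\delta^2\sim2L/(n\pi_0)$. The active set $M^*=\{j:b_j\not\equiv0\}$ has size $s$, and $k\ge\max(s,1)$.

(C5) $n^{\epsilon_0}/h\le L\le n^{1-\epsilon_0}$.

The linearity in Condition (C3) holds if the block is conditionally Gaussian or has conditionally independent coordinates. Condition (C4) places the signal at the critical order and allows the coefficients to change sign.

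For $S\subseteq\mathcal S$, let $b^S(v)$ be the projection of $b(v)$ onto the vectors supported on $S$, in the inner product $\Sigma(v)$. Define

$$\Gamma(S)=\int_0^1(b^S)^T\Sigma\,b^S\,wf^2,\qquad F=\max_vw(v)f(v),$$

and, when $s\ge1$,

$$\Theta=\min_{S\subseteq\mathcal S,\ |S|<s}\frac{\Gamma(M^*)-\Gamma(S)}{s-|S|}.$$

**Theorem 3.1.** *Suppose that Conditions (C1)–(C5) hold.*

*(a) For every $S\subseteq\mathcal S$ and every fixed integer $r\ge0$,*

$$\frac1L\max_{B\subseteq\mathcal N,\ |B|=r}G(S\cup B)\to\Gamma(S)+rF\quad\text{in probability}.$$

*(b) Let $s\ge1$. Then $P(M^*\subseteq\hat M)$ tends to one if $\Theta>F$, and to zero if $\Theta<F$.*

**Remark 3.1.** By part (a), noise can earn $F\log p$ for each place on the list, and the active covariates have to earn more. If $\Sigma=I$, then $\Theta=\min_{j\in M^*}\int b_j^2wf^2$. Taking $w=1$ and rescaling $b$ gives (3). For general $\Sigma$, the constant is $\pi_0\Theta/(2F)$, with $\Theta$ computed from $n^\kappa\beta^*$. The range $0<2\kappa<1-\gamma$ contains every $\kappa>0$ for which the exponent in (2) is positive.

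The next result is the benchmark for all methods. It is the analogue for model (1) of the familiar $2\log p$ bound.

**Proposition 3.1.** *Suppose that Conditions (C1)–(C5) hold, and that all $p$ covariates are i.i.d., independent of $V$, and presented in a uniformly random order. If $\int b_j^2f<1$ for some $j\in M^*$, then any rule that retains at most $p^{o(1)}$ covariates retains all active ones with probability tending to zero.*

**Remark 3.2.** Take $w_a=1/\hat f(V_a)$, where $\hat f$ is a positive, uniformly consistent estimator of $f$ computed from $V_1,\ldots,V_n$. In the setting of Proposition 3.1, $F=1$ and $\Theta=\min_{j\in M^*}\int b_j^2f$. Hence this reweighted method attains the benchmark exactly. For constant effects, the critical value of $\log p$ for KNOVAS is only the fraction $\int f^2/\max f$ of the optimum. The fraction equals one for the uniform exposure used in the simulations of [15]. It is close to $0.71$ for a normal density truncated far in its tails, and it can be arbitrarily small.

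## 4. SHAPE OF THE FALSE POSITIVES

We now take $w_a\equiv1$ and replace Condition (C5) by the following.

(C6) The noise covariates are standard normal. The density $f$ attains its maximum $f_0$ only at $v_0\in(0,1)$, and $f''(v_0)<0$. Moreover, $hL\to\infty$ and $L\le n^{-\epsilon_0}\min\{nh^3,(nh)^{1/2}\}$.

With $\mu_2=\int u^2K(u)du$, define

$$\omega=\Big\{\frac{\mu_2|f''(v_0)|}{2f_0}\Big\}^{1/2},\qquad\psi_h(v)=\exp\Big\{-\frac{\omega(v-v_0)^2}{2\mu_2h}\Big\}.$$

**Theorem 4.1.** *Suppose that $w_a\equiv1$, Conditions (C1)–(C4) and (C6) hold, and*

$$\frac{4\omega h\log p}{\log(1/h)}\to\rho\in[0,\infty].$$

*With probability tending to one, $\hat\beta$ exists and $|\hat M|=k$, so that $\hat M$ contains at least $k-q$ noise covariates. The following limits hold in probability, uniformly over $j\in\hat M\cap\mathcal N$.*

*(a) For every fixed neighborhood $J$ of $v_0$, including $J=[0,1]$,*

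$$\frac1{n\delta^2}\sum_a\hat\beta_j(V_a)^2I(V_a\in J)\to1.$$

*(b) The squared cosine of the angle between $\hat\beta_j$ and $\psi_h$ satisfies*

$$\frac{\{\sum_a\hat\beta_j(V_a)\psi_h(V_a)\}^2}{\sum_a\hat\beta_j(V_a)^2\sum_a\psi_h(V_a)^2}\to\begin{cases}0,&\rho\le1,\\1-1/\rho,&\rho>1.\end{cases}$$

**Remark 4.1.** For $h=n^{-1/5}$, Condition (C6) allows $n^{1/5}\ll\log p\le n^{2/5-\epsilon_0}$, and the transition is at $\log p=n^{1/5}\log n/(20\omega)$. The limiting curve is Gaussian for every kernel in (C1). Its width $\sqrt h$ is much larger than the bandwidth, so it extends over many disjoint windows.

**Remark 4.2.** In the ovarian cancer analysis of [15], two of the five selected genes have fitted curves of a similar parabolic form, and the fitted curves are read as evidence of age-dependent effects. Theorem 4.1, with $q=0$ and $\rho=\infty$, shows that a shared unimodal shape can arise when no covariate has any effect. It does not decide whether those particular genes are active.

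## 5. CONCLUSION

For a list of fixed size and independent noise covariates, we found the exact sure screening threshold of KNOVAS. Averaging the local likelihoods over the observed exposures favors the mode of the exposure density. This costs an explicit factor in $\log p$, which inverse density weights recover for i.i.d. covariates. Under Condition (C6), it also determines the shape of the false positives.

Our results concern the exact constrained maximizer, as does Theorem 3.1 of [15]. They do not cover the hard-thresholding algorithm or the data-driven choice of $k$ in that paper. Growing list sizes and dependent noise covariates also remain open.

## APPENDIX A. PROOFS

*Proof of Theorem 2.1.* Condition on all $(Z_i,V_i,C_i)$, and assume $F_n>0$, since otherwise $G\equiv0$. Fix $a$ and let $I_a=\{i:K_{ia}>0\}$. For $\beta$ supported on $M$ and $i\in R\subseteq I_a$, put

$$x_i=\log K_{ia}+\beta^TZ_i,\qquad P_a^\beta(i\mid R)=e^{x_i}\Big/\sum_{l\in R}e^{x_l}.$$

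Define $P_a^*$ in the same way with $\eta_i=\eta(Z_i,V_i)$ in place of $\beta^TZ_i$. If $R_{ia}$ is the part of $I_a$ at risk at time $X_i$, then

$$\ell_a[\beta^TZ]-\ell_a[\eta]=\sum_{i\in I_a}K_{ia}\Delta_i\log\frac{P_a^\beta(i\mid R_{ia})}{P_a^*(i\mid R_{ia})}.$$

We first reduce to finitely many forecasts. Classify $\beta$ by which of the inequalities $x_l-x_i\ge m/n$ hold, for $l\ne i$ in $I_a$ and integers $|m|\le n^2$. These are at most $2n^4$ affine inequalities in at most $k$ variables, so there are at most $(2n^4+1)^k\le n^{5k}$ classes. Choose a representative $\beta'$ of each class and set

$$\tilde P^{\beta'}(i\mid R)=(1-1/n)P_a^{\beta'}(i\mid R)+1/(n|R|).$$

Let $\beta$ be in the class of $\beta'$. If $P_a^\beta(i\mid R)\le e^{-n}$, then $P_a^\beta\le n^{-2}\le\tilde P^{\beta'}$. Otherwise $x_l-x_i<n$ for all $l\in R$, and each corresponding difference for $\beta'$ is at most $\max(x_l-x_i+1/n,-n)$. This gives $1/P_a^{\beta'}\le(e^{1/n}+ne^{-n})/P_a^\beta$. In both cases, $P_a^\beta\le e^{3/n}\tilde P^{\beta'}$.

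Next we aggregate these forecasts over time. Put $\bar K=\|K\|_\infty/(nh)$, and start with equal weights of total mass one. Let $\bar P_a(\cdot\mid R)$ be the weighted average of the $\tilde P^{\beta'}(\cdot\mid R)$ under the current weights. When $i\in I_a$ fails, multiply each weight by $\tilde P^{\beta'}(i\mid R_{ia})^{K_{ia}/\bar K}$. The exponent is at most one, so by concavity the total mass is multiplied by at most $\bar P_a(i\mid R_{ia})^{K_{ia}/\bar K}$. The final total mass is at least any single final weight. Therefore, for every $\beta$,

$$\sum_{i\in I_a}K_{ia}\Delta_i\log\frac{P_a^\beta(i\mid R_{ia})}{\bar P_a(i\mid R_{ia})}\le\bar K(5k\log n+3)\le6k\bar K\log n.\tag{4}$$

Finally we combine the windows. Given the past and an observed failure with risk set $R$, the subject who fails is $i\in R$ with probability proportional to $e^{\eta_i}$. For $i\in R\cap I_a$, let $r_{ia}=\bar P_a(i\mid R\cap I_a)/P_a^*(i\mid R\cap I_a)$, and put $r_{ia}=1$ otherwise. Since $\sum_aw_aK_{ia}\le F_n$, the inequality of arithmetic and geometric means gives

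$$W_i:=\prod_ar_{ia}^{w_aK_{ia}/F_n}\le1+\sum_a\frac{w_aK_{ia}}{F_n}(r_{ia}-1).$$

For each $a$ we have $\sum_{i\in R}e^{\eta_i}K_{ia}(r_{ia}-1)=0$, because $\bar P_a$ and $P_a^*$ both sum to one. Thus the factor $W_i$ of the failing subject has conditional mean at most one. The product $W$ of these factors over all observed failures therefore satisfies $EW\le1$. By (4),

$$G(M)-G[\eta]\le F_n\log W+6k\bar K\log n\sum_aw_a.$$

Markov's inequality completes the proof. □

**Preliminaries for the remaining proofs.** We write $\tilde O(\cdot)$ for a bound up to a power of $\log n$. Bounds on sample quantities are understood to hold with probability tending to one. Under either (C5) or (C6), $\delta$ is bounded by a negative power of $n$, and $(nh)^{-1/2}=O(\delta)$.

Let $P_0$ be the law with $\beta^*=0$, under which $(X,\Delta)$ is independent of $(Z,V)$. The residual $\zeta=\Delta-\Lambda_0(X)$ is bounded, with $E_0\zeta=0$ and $E_0\zeta^2=\pi_0$. Relative to $P_0$, a subject with predictor $|\eta|\le1$ has density

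$$\exp\{\Delta\eta-\Lambda_0(X)(e^\eta-1)\}=1+\eta\zeta+O(\eta^2).\tag{5}$$

Put $\bar Z_j=Z_jI\{|Z_j|\le(\log n)^{2/\alpha}\}$. Given $V$, the probability that $Z_j\ne\bar Z_j$ and the moments of $|Z_j-\bar Z_j|$ decay faster than every power of $n$. We may therefore generate the failure times from $\bar\eta=\delta b(V)^T\bar Z=\tilde O(\delta)$, which changes the law of the sample by $o(1)$ in total variation.

We repeatedly use the following standard fact.

(K) Let $g_i=\tilde O(1)$ be a function of subject $i$, and let $u_i$ be one of $1$, $Y_i(t)$, $N_i(t)$ and $hK_h(V_i-v')$. Then $n^{-1}\sum_iK_h(V_i-v)g_iu_i$ is within $\tilde O\{(nh)^{-1/2}\}$ of its mean, uniformly in $v$, $v'$ and $t$.

This follows from Bernstein's inequality on a grid of polynomial size, the Lipschitz property of $K$, and monotonicity in $t$.

Let $f_h(v)=\int_0^1K_h(u-v)f(u)du$, which is bounded away from zero on $[0,1]$. Put

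$$d_a=\sum_iK_{ia}\Delta_i,\qquad\hat\Lambda_a(t)=\int_0^t\frac{\sum_iK_{ia}dN_i(u)}{\sum_iK_{ia}Y_i(u)}.$$

For i.i.d. subjects with density $1+\tilde O(\delta)$ relative to $P_0$, (K) and integration by parts give, uniformly in $a$ and $t\le\tau$,

$$\begin{gathered}\sum_iK_{ia}Y_i(t)=f_h(V_a)P_0(X\ge t)+\tilde O(\delta),\\ d_a=\pi_0f_h(V_a)+\tilde O(\delta),\qquad\hat\Lambda_a(t)=\Lambda_0(t)+\tilde O(\delta).\end{gathered}\tag{6}$$

The linear term of $\ell_a[x]$ is

$$\sum_iK_{ia}\{\Delta_i-\hat\Lambda_a(X_i)\}x_i=\sum_iK_{ia}\zeta_ix_i-\int_0^\tau\sum_iK_{ia}Y_i(t)x_i\,d(\hat\Lambda_a-\Lambda_0)(t).\tag{7}$$

Lastly, suppose that $1+x$ is a density relative to some law of one subject, with $x=\tilde O(\delta)$. Under that law, $E\{(1+x)\log(1+x)\}=Ex^2/2+\tilde O(\delta^3)$. For $n$ subjects drawn from the tilted law, Chebyshev's inequality then gives

$$\sum_i\log(1+x_i)=nEx^2/2+o_P(L).\tag{8}$$

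**Lemma A.1.** *Assume (C1)–(C5). Restrict $Z$ to $\mathcal S$ and a fixed number of noise covariates, and extend $\Sigma$ by an identity block. Let $c$ and $\theta$ be continuous vector functions. Suppose that the subjects are i.i.d. with density $1+\delta\zeta c(V)^T\bar Z+\tilde O(\delta^2)$ relative to $P_0$, and that $V$ has density $f$. Then, for both $\eta_{ia}=\delta\theta(V_a)^TZ_i$ and $\eta_{ia}=\delta\theta(V_i)^TZ_i$,*

$$G[\eta]/L\to\int_0^1(2\theta^T\Sigma c-\theta^T\Sigma\theta)wf^2\quad\text{in probability}.$$

*Proof.* We may replace $Z$ by $\bar Z$. Write $\eta_{ia}=\delta x_i$. By (C5), the error in (K) is $o(\delta)$. Computing the means from the assumed density gives, uniformly in $a$ and $t$,

$$\begin{gathered}\sum_iK_{ia}\zeta_ix_i=\delta\pi_0f_h\theta^T\Sigma c+o(\delta),\qquad\mathrm{Var}_{a,t}(x)=\theta^T\Sigma\theta+o(1),\\\sum_iK_{ia}Y_i(t)x_i=\delta f_h\theta^T\Sigma c\,E_0\{\zeta Y(t)\}+o(\delta),\end{gathered}$$

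with all functions evaluated at $V_a$. By Fubini's theorem, $\int E_0\{\zeta Y(t)\}d(\hat\Lambda_a-\Lambda_0)$ is at most a constant times $\sup_t|\hat\Lambda_a-\Lambda_0|$ in absolute value. Hence the integral in (7) is $o(\delta)$. Also,

$$\log\mathbb E_{a,t}\exp\{\delta(x-\mathbb E_{a,t}x)\}=\delta^2\mathrm{Var}_{a,t}(x)/2+\tilde O(\delta^3).$$

Thus $\ell_a[\delta x]=\tfrac12\delta^2\pi_0f_h(2\theta^T\Sigma c-\theta^T\Sigma\theta)+o(\delta^2)$. Summing with weights $w_a$, and using $n\pi_0\delta^2/2\sim L$, proves the lemma. □

*Proof of Theorem 3.1(a).* We begin with the upper bound. Put $\eta^S=E(\bar\eta\mid Z_S,V)$, and let $P_S$ be the law with hazard $\lambda_0e^{\eta^S}$. Discard the covariates in $\mathcal S\setminus S$. By (5), the remaining data of one subject have density $1+\eta^S\zeta+\tilde O(\delta^2)$ under both the true law $P$ and $P_S$. The ratio of these densities is $1+\tilde O(\delta^2)$ and has mean one under $P_S$. So the likelihood ratio of the sample has second moment $\exp\{\tilde O(n\delta^4)\}=e^{o(L)}$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ determined by the remaining data satisfies

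$$P(\mathcal A)\le e^{o(L)}P_S(\mathcal A)^{1/2}.\tag{9}$$

Fix $\varepsilon>0$, and apply Theorem 2.1 under $P_S$, with $x=(r+\varepsilon)L$, to each of the at most $p^r$ sets $S\cup B$. The union of the exceptional events has $P_S$-probability at most $e^{-\varepsilon L}$, and hence $P$-probability $o(1)$ by (9). We have $F_n\le F+o_P(1)$ by (K), and $h^{-1}\log n=o(L)$. Therefore

$$\max_BG(S\cup B)\le G[\eta^S]+rFL+o_P(L).$$

By (C3), $E|\eta^S-\delta b^S(V)^TZ|$ decays faster than every power of $n$, and $G[\cdot]$ is $2nF_n$-Lipschitz in the maximum norm. Lemma A.1, with $c=b$ and $\theta=b^S$, now gives $G[\eta^S]/L\to\Gamma(S)$.

For the lower bound, fix a continuous scalar function $g$ and a number $\vartheta$ with $\int g^2f<\vartheta<1$. Let $\mathcal O$ denote all the data except the noise covariates. For a noise column $z\in R^n$, define

$$\Pi(z)=\prod_i\{1+\delta g(V_i)\zeta_i(\bar z_i-E\bar Z_p)\}.$$

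For large $n$, given $\mathcal O$, this is a probability density relative to the law of a noise column. If $z$ is drawn from $\Pi$, then (8) gives $L^{-1}\log\Pi(z)\to\int g^2f$ in probability.

Accept each noise column $z$ independently with probability $p^{-\vartheta}\Pi(z)I\{\Pi(z)\le p^\vartheta\}$. Given $\mathcal O$, the acceptance rate is $p^{-\vartheta}\{1-o_P(1)\}$. Hence at least $r$ columns are accepted with probability tending to one. The accepted columns are independent draws from $\Pi$, conditioned on an event of probability $1-o_P(1)$. Up to $o(1)$ in total variation, we may thus treat the first $r$ of them as independent draws from $\Pi$ itself.

With these $r$ columns attached, the subjects are i.i.d. and satisfy the hypothesis of Lemma A.1 with $c=(b,g,\ldots,g)$. Taking $\theta=(b^S,g,\ldots,g)$ yields

$$L^{-1}\max_BG(S\cup B)\ge\Gamma(S)+r\int g^2wf^2-o_P(1).$$

The supremum of $\int g^2wf^2$ subject to $\int g^2f<1$ is $F$. □

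*Proof of Theorem 3.1(b).* By part (a), with probability tending to one, $\hat M\cap\mathcal S$ maximizes $\Gamma(S)-F|S|$ over $|S|\le k$. Among the sets containing $M^*$, the best is $M^*$. Every set that does not contain $M^*$ has $\Gamma(S)<\Gamma(M^*)$, so it is worse than $M^*$ if $|S|\ge s$. If $\Theta>F$, all sets with $|S|<s$ are also worse. If $\Theta<F$, one of them is strictly better. □

*Proof of Proposition 3.1.* Let $b_1$ be an active coefficient with $\int b_1^2f<\vartheta<1$. Condition on the positions of the other active covariates. Let $P_j$ be the law when $b_1$ is at position $j$, and let $P_\circ$ be the law when $b_1$ is replaced by zero. By (5) and (8), $L^{-1}\log(dP_j/dP_\circ)\to\int b_1^2f$ under $P_j$. So the output $\tilde M$ of any rule satisfies

$$P_j(j\in\tilde M)\le o(1)+p^\vartheta P_\circ(j\in\tilde M),$$

uniformly in $j$. Averaging over the $p-s+1$ positions gives $o(1)+p^{\vartheta-1+o(1)}$. □

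The proof of Theorem 4.1 needs two more lemmas. For $g\in L^2[0,1]$, extended by zero, put $\mathcal Kg=K_h*(\sqrt fg)/\sqrt{f_h}$. Define the self-adjoint operator $\mathcal T$ on $L^2[0,1]$ by

$$\langle g,\mathcal Tg\rangle=\int_0^1(\mathcal Kg)^2f.$$

Its integral kernel is $O(1/h)$ and vanishes when its two arguments are more than $2h$ apart. Let $\bar\nu_0\ge\bar\nu_1\ge\cdots$ be its eigenvalues.

**Lemma A.2.** *Assume (C1) and (C6). For any integers $l=l_h\ge0$ with $hl\to0$,*

$$1-\bar\nu_l/f_0\sim\omega h(2l+1).$$

*The leading unit eigenfunction is within $o(1)$ of $\pm\psi_h/\|\psi_h\|$ in $L^2$.*

*Proof.* We use the localization method of semiclassical analysis [16]. Translate so that $v_0=0$, and put $a_0=\omega^2/\mu_2$. The harmonic oscillator form

$$\mathcal H(\phi)=a_0\|v\phi\|^2+\mu_2h^2\|\phi'\|^2$$

on $L^2(R)$ has eigenvalues $E_l=\omega h(2l+1)$ and lowest eigenfunction $\psi_h$. We compare it with $\mathcal E(g)=\|g\|^2-\langle g,\mathcal Tg\rangle/f_0$.

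Let $\hat K$ be the characteristic function of $K$, and let $\Phi=f_0/f-1$. Fix a small $\varepsilon>0$. Choose an interior interval $[-r_0,r_0]$ on which both $\Phi(v)/(a_0v^2)$ and $\{1-\hat K(v)^2\}/(\mu_2v^2)$ lie in $[1-\varepsilon,1+\varepsilon]$. The function $1-\hat K(v)^2$ is at most $\mu_2v^2$ everywhere, and is bounded away from zero for $|v|\ge r_0/2$. Take smooth even functions $\chi,\tilde\chi\ge0$ with $\chi^2+\tilde\chi^2=1$, such that $\chi=1$ on $[-r_0/2,r_0/2]$ and $\chi=0$ outside $[-r_0,r_0]$.

By the Cauchy–Schwarz inequality, $(\mathcal Kg)^2\le K_h*g^2$, and so $\langle g,\mathcal Tg\rangle\le\int f_hg^2$. Thus $\mathcal E\ge0$ and $\mathcal E(\tilde\chi g)\gtrsim\|\tilde\chi g\|^2$. In the interior, $f/f_h=1+O(h^2)$. If $g$ is supported on $[-r_0,r_0]$ and $\phi=(f/f_0)^{1/2}g$, Plancherel's identity therefore gives

$$\mathcal E(g)=\int\Phi\phi^2+\int\{1-\hat K(hu)^2\}|\hat\phi(u)|^2du+O(h^2)\|g\|^2,\tag{10}$$

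where $\hat\phi$ is the unitary Fourier transform.

Write $E=1-\bar\nu_l/f_0$. Let $\phi$ be a unit vector in the span of the first $l+1$ eigenfunctions of $\mathcal H$, and set $g=(f_0/f)^{1/2}\chi\phi$. Then $\|g\|^2\ge1-O(E_l)$, and (10) gives

$$\mathcal E(g)\le(1+\varepsilon)E_l+O(hE_l^{1/2}+h^2).$$

By the min–max principle, $E\le\{1+\varepsilon+o(1)\}E_l$. In particular, $E\to0$.

Conversely, let $g$ be a unit vector in the span of the first $l+1$ eigenfunctions of $\mathcal T$. For $|u-u'|\le2h$ we have $1-\chi(u)\chi(u')-\tilde\chi(u)\tilde\chi(u')=O(h^2)$. Hence

$$\mathcal E(\chi g)+\mathcal E(\tilde\chi g)=\mathcal E(g)+O(h^2)\le E+O(h^2).$$

Put $\phi=(f/f_0)^{1/2}\chi g$, and define $\phi_1$ by $\hat\phi_1(u)=\chi(hu)\hat\phi(u)$. The last display shows that $\|\tilde\chi g\|$, and both integrals in (10) applied to $\chi g$, are $o(1)$. It follows that $\|\phi_1-g\|=o(1)$, uniformly in $g$. Moreover, $\|v\phi_1\|=\|\hat\phi_1'\|\le\|v\phi\|+O(h)$, so (10) yields

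$$(1-\varepsilon)\mathcal H(\phi_1)\le E+o(h).$$

The map $g\mapsto\phi_1$ is linear. The min–max principle gives $\{1-\varepsilon-o(1)\}E_l\le E$, and the first claim follows because $\varepsilon$ is arbitrary. For $l=0$ we have also shown that $\mathcal H(\phi_1)\le\{1+3\varepsilon+o(1)\}E_0$. Since $E_1=3E_0$, the squared distance from $\phi_1$ to the span of $\psi_h$ is at most $2\varepsilon+o(1)$. This proves the second claim. □

**Lemma A.3.** *For each $h$, let $0<\sigma_1\le\sigma_2\le\cdots\le1$. Suppose that, as $h\to0$,*

$$\sigma_l\sim2\omega hl\ \text{ whenever }l\ge1,\ hl\to0,\qquad\sum_{l\ge1}(1-\sigma_l)=O(1/h).\tag{11}$$

*Let $\xi_0,\xi_1,\ldots$ be independent standard normal variables, and put $R=\sum_{l\ge1}(1-\sigma_l)\xi_l^2$. Suppose that $hx\to\infty$, $\log x=O\{\log(1/h)\}$ and $2\omega hx/\log(1/h)\to\rho$. Let $\rho^*$ be the limit in Theorem 4.1(b). For every $\varepsilon>0$ there is $c_1>0$ such that, for small $h$,*

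$$P\big(|\xi_0^2/x-\rho^*|>\varepsilon\ \big|\ \xi_0^2+R>x\big)\le e^{-c_1hx}.$$

*Proof.* It suffices to treat small $\varepsilon$, and to prove the bound with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. For all real $y$,

$$\Psi(y):=P(\xi_0^2>y)\asymp e^{-y_+/2}(1+y_+)^{-1/2}.\tag{12}$$

For $0\le u\le1/2$, let $P^{(u)}$ have density proportional to $e^{(1-u)R/2}$. Under this law, $R$ is a sum of independent $\chi_1^2$ variables with weights $(1-\sigma_l)/\{\sigma_l+u(1-\sigma_l)\}$. Denote its mean by $m(u)$.

By (11), the ratio $\sigma_l/(2\omega hl)$ is uniformly close to one for $l\le r_0/h$, when $r_0$ and $h$ are small. The remaining indices contribute $O(1/h)$ to $m(u)$. Summing the harmonic series gives

$$m(0)\sim\frac{\log(1/h)}{2\omega h},\qquad m(h^{1-\varepsilon})\sim(1-\varepsilon)m(0),\qquad m(1/2)=O(1/h).\tag{13}$$

The squared weights sum to $O(h^{-2})$. Hence $h\{R-m(u)\}$ has a bounded moment generating function near zero, uniformly in $u$ and $h$. For any event $\mathcal A$, the probability $P(\mathcal A)$ is proportional to

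$$I_u(\mathcal A)=E^{(u)}\{e^{(1-u)(x-R)/2}I(\mathcal A)\}.$$

Write $\mathcal D=\{\xi_0^2+R>x\}$.

*Case $\rho\le1$.* By (13), there is $u\in[h^{1-\varepsilon/2},1/2]$ with $m(u)=(1-\varepsilon)x$. Then $0\le x-R\le2\varepsilon x$ with $P^{(u)}$-probability tending to one. Integrating out $\xi_0$ by (12), we get

$$I_u(\mathcal D)\gtrsim x^{-1/2}e^{-u\varepsilon x},\qquad I_u(\mathcal D\cap\{\xi_0^2>4\varepsilon x\})\lesssim e^{-2u\varepsilon x}.$$

The ratio is $O(x^{1/2}e^{-u\varepsilon x})$. This is at most $e^{-hx}$ for small $h$, because $u/h\ge h^{-\varepsilon/2}$.

*Case $\rho>1$.* Take $u=0$ and $m=m(0)$, with $\varepsilon$ so small that $m+\varepsilon x\le x$ for small $h$. Then $I_0(\mathcal D)\gtrsim x^{-1/2}$. Under $P^{(0)}$, the first two terms of $R$ have weights of order $1/h$, so their sum has density $O(he^{-c_2hy})$ for some $c_2>0$. The sum $R'$ of the other terms satisfies $E^{(0)}e^{c_2h|R'-m|}=O(1)$ if $c_2$ is small. By convolution, $R$ has density $O(he^{-c_2h|y-m|})$. Since $e^{y/2}\Psi(y)\lesssim|y|^{-1/2}$,

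$$\begin{aligned}I_0(\mathcal D\cap\{|R-m|>\varepsilon x\})&\lesssim he^{-c_2\varepsilon hx/2}\int|x-y|^{-1/2}e^{-c_2h|y-m|/2}dy\\&\lesssim h^{1/2}e^{-c_2\varepsilon hx/2}.\end{aligned}$$

Thus $P(|R-m|>\varepsilon x\mid\mathcal D)\lesssim(hx)^{1/2}e^{-c_2\varepsilon hx/2}$. Given $\mathcal D$ and any value $R\le x$, the overshoot $\xi_0^2+R-x$ exceeds $\varepsilon x$ with probability $O(e^{-\varepsilon x/2})$, by (12). Outside these two events, $|\xi_0^2-(x-m)|\le2\varepsilon x$. Since $m/x\to1/\rho$, the lemma follows. □

*Proof of Theorem 4.1.* Put $e_n=\{L/(nh)\}^{1/2}$. Condition (C6) gives

$$e_n\le hn^{-\epsilon_0/2},\qquad e_nL^{1/2}\to0,\qquad\tilde O(\delta)=O(e_n).$$

By (7), the local score at zero is $U_a=\sum_iK_{ia}\{\Delta_i-\hat\Lambda_a(X_i)\}Z_i$. For $j\in\mathcal N$, define

$$y_j=(U_{aj}/\sqrt{d_a})_{a\le n},\qquad Q_j=\|y_j\|^2.$$

Thus $y_j=AZ_{\cdot j}$, where $A_{ai}=K_{ia}\{\Delta_i-\hat\Lambda_a(X_i)\}/\sqrt{d_a}$. Given the data $\mathcal O$ other than the noise covariates, the $y_j$ are i.i.d. $N(0,\Omega)$ with $\Omega=AA^T$.

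*Step 1: the spectrum of $\Omega$.* Define $\mathcal B:L^2[0,1]\to R^n$ by $(\mathcal Bg)_a=n^{-1/2}(\mathcal Kg)(V_a)$. We have $E(\zeta^2\mid V)=\pi_0+\tilde O(\delta)$. Hence (6) and (K) give

$$\Omega_{aa'}=\frac{\int_0^1K_h(u-V_a)K_h(u-V_{a'})f(u)du}{n\{f_h(V_a)f_h(V_{a'})\}^{1/2}}+O\Big(\frac{e_n}{nh}\Big).$$

The main term is $(\mathcal B\mathcal B^*)_{aa'}$. Both matrices vanish when $|V_a-V_{a'}|>2h$, which leaves $O(nh)$ entries in each row. So $\|\Omega-\mathcal B\mathcal B^*\|=O(e_n)$ and $\mathrm{tr}\,\Omega=O(1/h)$. Similarly, (K) shows that the kernel of $\mathcal B^*\mathcal B-\mathcal T$ is $O(e_n/h)$, and it vanishes outside a band of width $O(h)$. So $\|\mathcal B^*\mathcal B-\mathcal T\|=O(e_n)$.

The nonzero eigenvalues of $\mathcal B\mathcal B^*$ and $\mathcal B^*\mathcal B$ coincide. The eigenvalues $\nu_0\ge\nu_1\ge\cdots$ of $\Omega$ are therefore within $O(e_n)=o(h)$ of those of $\mathcal T$. By Lemma A.2, $\nu_0\to f_0$, and $\sigma_l=1-\nu_l/\nu_0$ satisfies (11).

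The leading spectral gap has order $h$, so both perturbations move the leading eigenvector by $o(1)$. The leading eigenvector $\mathbf u$ of $\Omega$ thus makes an angle $o(1)$ with the line through $\mathcal Bg_0$, where $g_0=\psi_h/\|\psi_h\|$. Since $g_0$ is concentrated at $v_0$ on the scale $\sqrt h\gg h$, we have $\|\mathcal Kg_0-g_0\|\to0$. By Markov's inequality, $\mathbf u$ also makes an angle $o_P(1)$ with the line through $(\psi_h(V_a))_{a\le n}$.

*Step 2: a bound for all noise covariates.* Fix $J$, and choose $\varepsilon>0$ with $(1+\varepsilon)f\le f_0$ outside $J$. Put $w_a'=1+\varepsilon I(V_a\notin J)$. The Cauchy–Schwarz inequality, (6) and (K) give $(Az)_a^2\le\{1+O(e_n)\}\sum_iK_{ia}z_i^2$. Consequently,

$$\sum_aw_a'(Az)_a^2\le\{f_0+o(1)\}\|z\|^2.$$

For a standard normal vector $z$, the left side has mean $O(1/h)=o(L)$. Gaussian concentration of its square root and a union bound yield

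$$\max_{j\in\mathcal N}\Big\{Q_j+\varepsilon\sum_{a:V_a\notin J}y_{ja}^2\Big\}\le\{2+o_P(1)\}f_0L.\tag{14}$$

*Step 3: quadratic approximation.* By (K) and (7), uniformly in $a$ and $t$,

$$\mathrm{Var}_{a,t}(Z_{\mathcal S})=\Sigma(V_a)+o(1),\qquad\mathbb E_{a,t}\|Z_{\mathcal S}\|^3=O(1),\qquad U_{a\mathcal S}=\tilde O(\delta).$$

Given $\mathcal O$, there are at most $n(n+1)$ distinct averages $\mathbb E_{a,t}$, and their weights are $O\{1/(nh)\}$. Gaussian and Bernstein tail bounds therefore show that

$$U_{aj},\qquad\mathbb E_{a,t}Z_j,\qquad\mathbb E_{a,t}Z_j^2-1,\qquad\mathbb E_{a,t}Z_jZ_{j'}$$

are all $O(e_n)$, uniformly in $a$, $t$, $j\in\mathcal N$ and $j'\ne j$. Also, $\max_{i,j}|Z_{ij}|=O(L^{1/2})$. The norm $(\mathbb E_{a,t}|Z_j|^3)^{1/3}$ is $O\{(nh)^{-1/3}\}$-Lipschitz in the column $Z_{\cdot j}$. Since $L\le(nh)^{1/2}$, Gaussian concentration shows that this norm is uniformly $O(1)$.

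Let $M=S\cup B$, with $S\subseteq\mathcal S$, $B\subseteq\mathcal N$ and $|M|\le k$. For $\beta$ supported on $M$ with $\|\beta\|=O(e_n)$, we have $\max_i|\beta^TZ_i|\to0$. The third derivatives of $\beta\mapsto\ell_a[\beta^TZ]$ are then bounded. Its negative Hessian is $H_a+O(e_n)$, where

$$H_a=\mathrm{diag}(H_{aS},\,d_aI),\qquad H_{aS}=\sum_iK_{ia}\int_0^\tau\mathrm{Var}_{a,t}(Z_S)dN_i(t).$$

The eigenvalues of $H_a$ are bounded away from zero and infinity. The function is concave, and its gradient at zero is $U_{aM}=O(e_n)$. Hence it has a unique maximizer, equal to $H_a^{-1}U_{aM}+O(e_n\|U_{aM}\|)$, and its maximum is $\{1+O(e_n)\}U_{aM}^TH_a^{-1}U_{aM}/2$.

Put $Q_S=\sum_aU_{aS}^TH_{aS}^{-1}U_{aS}=\tilde O(L)$. Sum over $a$, and use (14) and $\tilde O(e_nL)=o(hL)$. Uniformly in $M$, we obtain

$$2G(S\cup B)=Q_S+\sum_{j\in B}Q_j+o(hL).\tag{15}$$

Likewise, for $j\in\hat M\cap\mathcal N$,

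$$\sum_a\{\hat\beta_j(V_a)-y_{ja}/\sqrt{d_a}\}^2=o(L).\tag{16}$$

*Step 4: the selected covariates.* Condition on $\mathcal O$, and expand $y_j$ in the eigenvectors of $\Omega$. Then $Q_j/\nu_0=\xi_{j0}^2+R_j$ are independent copies of the variable in Lemma A.3, and $\langle y_j,\mathbf u\rangle^2=\nu_0\xi_{j0}^2$. Choose $x_0$ so that

$$(p-q)P(\xi_0^2+R>x_0)=hL.$$

The tail estimate (12) and the concentration bound of Step 2 give $x_0\sim2L$. Since $hL\to\infty$, at least $k$ of the $Q_j/\nu_0$ exceed $x_0$ with probability tending to one.

By (15), a set with fewer than $k$ elements is improved by adding one of these covariates, so $|\hat M|=k$. If $j\in\hat M\cap\mathcal N$ is not one of them, then one of them lies outside $\hat M$ and can be exchanged for $j$. Hence (15) shows that every $j\in\hat M\cap\mathcal N$ satisfies $Q_j/\nu_0>x:=x_0-t_n$, for a deterministic sequence $0<t_n=o(hL)$. Together with (14), this gives

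$$Q_j/(2f_0L)\to1,\qquad\sum_{a:V_a\notin J}y_{ja}^2=o_P(L).\tag{17}$$

By (12), $\Psi(y-t_n)\lesssim e^{t_n}\Psi(y)$ for all $y$. So the expected number of $j\in\mathcal N$ with $Q_j/\nu_0>x$ is $e^{o(hL)}$. By Lemma A.3, for any $\varepsilon>0$, the expected number of these with $|\xi_{j0}^2/x-\rho^*|>\varepsilon$ tends to zero. Therefore

$$\langle y_j,\mathbf u\rangle^2/\|y_j\|^2\to\rho^*\tag{18}$$

in probability, uniformly over $j\in\hat M\cap\mathcal N$.

Finally, $J$ in (17) can be arbitrarily small, and $d_a=\pi_0f_h(V_a)+o(1)$. Thus (16) gives

$$\sum_a\{\hat\beta_j(V_a)-y_{ja}/\sqrt{\pi_0f_0}\}^2=o_P(L).$$

Part (a) now follows from (17) and $n\delta^2\sim2L/\pi_0$. Part (b) follows from (18) and the description of $\mathbf u$ in Step 1. □
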